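# Guidance as Natural Selection: An Exactly Solvable and Minimax Optimal Forward Process for the Guided Reverse SDE

Claude

*Autonomous unpublished manuscript*

## Abstract

Guidance should raise the classification confidence of a diffusion model without destroying diversity. Recent work asks whether variance exploding (VE) forward processes do this better than variance preserving (VP) ones. We ask which forward process is best of all. We answer this for the continuous-time reverse SDE with exact scores and exact initialization, among all forward processes whose posterior moves continuously. The answer is a Wright–Fisher (WF) process, which depends on the unconditional data distribution but not on the condition.

Let $\eta$ be the guidance strength and $n=2\eta+1$. When $n$ is an integer, we find the guided law exactly for every data distribution. It is the law of the survivor of a Moran selection process on $n$ independent conditional samples, with confidence as fitness. For all $\eta\ge0$, we prove an exponential tail bound for the confidence, and we prove that a set of conditional probability $s$ keeps probability at least $s^n$. For atomless data, both bounds are exactly minimax over conditions.

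Up to a change of clock, WF is also the only such process for which guidance, started from any noise level, never lowers the expected confidence for any condition. Finally, we give a three-mode example in which VE and VP guidance lose the most confident mode, and we show that ordinary VE models on suitable latent spaces converge to the WF guided law.

## 1 Introduction

Conditional diffusion models are usually sampled with classifier guidance (Dhariwal and Nichol, 2021) or classifier-free guidance (Ho and Salimans, 2022). Both add $\eta$ times the gradient of the log classifier to the conditional score. The result is judged by its *classification confidence*, the posterior probability of the condition given the sample, and by its *diversity*.

For Gaussian mixtures with suitably placed means, Wu et al. (2024) prove that guidance increases the confidence of VP models. The paper *Elucidating Guidance in Variance Exploding Diffusion Models* (Anonymous; EG below) brings the forward process into this discussion. It gives a confidence bound for the VE reverse SDE that is stronger than the earlier VP bound. It also argues informally that VE resists mode collapse because its forward process keeps the modes apart. General distributions and a rigorous diversity guarantee are left open.

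These confidence bounds are one-sided, and in continuous time VP and VE are the same process in different coordinates (Section 3). A real gain therefore needs a forward process outside this family, which leads to the following question:

*Which forward process is best for guidance? Can one forward process guarantee both confidence and diversity for every condition?*

### 1.1 Our Contribution

We study the reverse SDE in continuous time, with exact scores and exact initialization. The data distribution and the condition are arbitrary. The forward process may be nonlinear, may act on a latent space and may depend on the unconditional distribution, provided that its posterior has no jumps. Throughout, $n=2\eta+1$.

**Guidance Is Natural Selection.** We introduce the WF forward process and solve its guided sampler for integer $n$ (Theorem 4.2). Draw $n$ independent conditional samples. Repeatedly choose one with probability proportional to its confidence and copy it over another. The survivor has exactly the guided law, whatever the dimension and geometry of the data.

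**Optimal Confidence and Optimal Diversity.** For every $\eta\ge0$, WF guidance increases the confidence in stochastic order. The probability of missing any confidence level below the essential supremum decays exponentially in $\eta$. A set of conditional probability $s$ receives probability between $s^n$ and $1-(1-s)^n$ (Theorem 4.3). For atomless data, no forward process improves the worst case of the confidence bound or of the diversity bound, at any $\eta$ (Theorem 4.4).

**Only WF Maintains the Multi-modal Property.** Consider two requirements, imposed from every noise level. The first is that guidance never lowers the expected confidence. The second is that guidance never changes the proportions inside a class with hard labels. These requirements are equivalent, and they hold exactly for WF up to a change of clock (Theorem 5.1). A diffusion driven by $d$-dimensional noise cannot meet them if the data have more than $d+1$ support points.

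**VE in Data Space and in Latent Space.** In a three-mode example, strong VE guidance finds the most confident mode with probability tending to $0$, while for WF this probability tends to $1$ (Proposition 6.1). However, the WF guided law is a limit of ordinary VE models on lossless latent spaces chosen without knowledge of the condition (Theorem 6.2). We give no bound on the dimension of these spaces.

## 2 Related Work

**Theory on Guidance.** Wu et al. (2024), Chidambaram et al. (2024), Jin et al. (2025) and EG analyze particular mixtures. Bradley and Nakkiran (2024) show that guidance does not in general sample the tilted distribution. Pfrommer et al. (2026) solve the guided ODE for a Gaussian unconditional law and a common-radius conditional mixture.

For general data, Li and Jiao (2025) and Jiao et al. (2025) prove that guidance lowers the expected reciprocal of the confidence. Their martingale argument is the closest precursor of ours. The guided law can also be written as an expectation over trajectories (Skreta et al., 2025; Metzer et al., 2026), and our weight (2) is of this kind. These works keep the forward process Gaussian. We optimize over the forward process and evaluate the trajectory expectation at the optimum.

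**Theory on Forward Processes.** The equivalence of scalar Gaussian schedules is known (Kingma et al., 2021; Karras et al., 2022). Describing a forward process by its posterior martingale is the viewpoint of stochastic localization (Eldan, 2013; Chen and Eldan, 2022; Montanari, 2023). Avdeyev et al. (2023) use a Wright–Fisher type diffusion with mutation to add noise to categorical data. Our process has no mutation and runs in the generative direction.

**Population Genetics.** The Moran model (Moran, 1958) and the measure-valued Wright–Fisher process (Fleming and Viot, 1979) are classical. Without selection, a finite sample from the latter can be made to evolve as the former (Donnelly and Kurtz, 1996). With selection, the usual dual processes branch (Krone and Neuhauser, 1997). Our key observation is that the selection created by guidance needs no branching at one sample size, namely $2\eta+1$. Theorem 5.1 is analogous to the characterization of the Fisher metric by Chentsov (1982).

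## 3 Preliminaries

Let $p$ be the unconditional data distribution on a Polish space $\mathcal X$, and write $p(f)=\int f\,dp$. A *condition* $y$ is described by its confidence function
$$h(x)=\Pr(y\mid x)\in[0,1],\qquad w:=p(h)>0 .$$
The conditional distribution is $p_y=hp/w$. The condition is *hard* if $h$ is the indicator of a set.

**General Forward Process.** We index time in the generative direction, so $t=0$ is pure noise and $t=\infty$ is clean data. Let $\mathcal F_t$ be the information in the noisy states up to time $t$.

**Definition 3.1.** A *continuous forward process* for $p$ is a filtered probability space $(\Omega,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions, with an $\mathcal F_\infty$-measurable $X\sim p$, such that for every bounded measurable $f$ the martingale
$$\pi_t(f)=\mathbb E[f(X)\mid\mathcal F_t]$$
is continuous and starts at $p(f)$.

This includes any forward diffusion, in data space or in a latent space, that has smooth posteriors and is run until the data are forgotten. It excludes jump processes such as masking.

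**VP and VE Models.** These have the form $z_r^{\rightarrow}=m_r(X+\beta_{\sigma_r^2/m_r^2})$, where $\beta$ is a Brownian motion. Put $t=m_r^2/\sigma_r^2$. By time inversion,
$$u_t:=t\,z_r^{\rightarrow}/m_r=tX+B_t \tag{1}$$
for a Brownian motion $B$ independent of $X$. Hence VP, VE (SMLD) and VE (EDM), run to zero signal-to-noise ratio, are the same process in the sense of Definition 3.1. We call it VE.

### 3.1 Guidance-based Diffusion Models

Suppose the unconditional reverse SDE is $dz_t=b\,dt+\sigma\,dB_t$ and the exact noisy classifier is $c(t,z)$. With exact scores, classifier guidance and classifier-free guidance both run
$$dz_t=\big[b+\gamma\,\sigma\sigma^{\top}\nabla\log c(t,z_t)\big]dt+\sigma\,dB_t,\qquad \gamma:=1+\eta .$$
This is Equation (2) of EG with $\alpha=1$.

The process $c_t:=\pi_t(h)=c(t,z_t)$ satisfies $dc_t/c_t=\nabla\log c\cdot\sigma\,dB_t$ under $\mathbb P$. By Girsanov's theorem, the extra drift is produced by the density
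$$D(c):=\Big(\frac{c_\infty}{c_0}\Big)^{\gamma}\exp\Big(-\frac{\eta\gamma}{2}\int_0^\infty\frac{d\langle c\rangle_t}{c_t^2}\Big), \tag{2}$$
with $D(c)=0$ if $c_\infty=0$.

Formula (2) makes sense for every continuous forward process. We define the *guided sampler* as $\mathbb Q=D(c)\,\mathbb P$ and write $Q_\eta$ for the law of $X$ under $\mathbb Q$. Appendix A checks that $\mathbb Q$ is a probability measure. Note that $Q_0=p_y$, and that VP and VE have the same $Q_\eta$. We also use the conditional posterior
$$\nu_t(f):=\pi_t(hf)/c_t,\qquad \nu_0=p_y .$$

## 4 Guidance for WF Models: Exact Law, Optimal Guarantees

### 4.1 The WF Forward Process

**Definition 4.1.** A continuous forward process is *WF* if, for all bounded measurable $f,g$,
$$d\langle\pi(f),\pi(g)\rangle_t=\operatorname{Cov}_{\pi_t}(f,g)\,dt. \tag{3}$$

Such a process exists for every $p$ (Appendix A). It is the neutral Fleming–Viot process without mutation, started at $p$. The noisy state is $\pi_t$ itself, and noise is added by running it backward from $\delta_X$. At each intermediate time the state is a finite weighted list in which the data point is hidden among independent draws from $p$ (Ethier and Griffiths, 1993).

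When $p$ has $K$ support points, the unconditional reverse SDE is
$$d\pi_i=\sum_{j=1}^K\sqrt{\pi_j}\,(\delta_{ij}-\pi_i)\,dB_j, \tag{4}$$
and guidance adds the drift $\gamma\,\pi_i(h_i/c_t-1)\,dt$. If these points are affinely independent in $\mathbb R^d$, the posterior mean determines $\pi_t$, so (4) is a diffusion in $\mathbb R^d$. It is then the covariance-normalized localization process of Eldan (2013).

### 4.2 Guidance Is a Moran Tournament

The *Moran tournament* of size $n$ is the following procedure.

1. Draw $x_1,\dots,x_n$ independently from $p_y$.
2. Choose an index $k$ with probability proportional to $h(x_k)$, and an index $l\ne k$ uniformly. Replace $x_l$ by a copy of $x_k$.
3. Repeat Step 2 until all entries descend from one original draw, and output that draw.

**Theorem 4.2.** *Consider the WF process for any $p$ and any condition $h$. If $n=2\eta+1$ is a positive integer, then $Q_\eta$ is the law of the output of the Moran tournament of size $n$. In particular,*
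$$\frac{dQ_\eta}{dp_y}(x)=n\,\varphi(h(x)),$$
*where $\varphi(a)$ is the probability that a draw of confidence $a$ wins against $n-1$ independent draws from $p_y$.*

Points of equal confidence are therefore reweighted equally, wherever they lie. For example, at $\eta=1/2$ the sampler draws two conditional samples and returns the first with probability $h(x_1)/(h(x_1)+h(x_2))$.

### 4.3 WF Models Gain Confidence and Keep Diversity

The next theorem holds for all real strengths. For $0<b<a\le1$, define
$$m_b=\mathbb E_{p_y}\big[\min\{1,b/h\}\big],\qquad \Psi(m)=\frac{m^n-(b/a)^n}{1-(b/a)^n}.$$
The number $m_b$ depends only on the confidence of unguided samples, and $m_b<1$ exactly when $p(h>b)>0$.

**Theorem 4.3.** *Consider the WF process for any $p$, any condition $h$ and any $\eta\ge0$.*

1. *For every $b$, $\;Q_\eta(h>b)\ge p_y(h>b)$.*
2. *If $h\le a$ and $0<b<a\le 1$, then $Q_\eta(h\le b)\le\Psi(m_b)\le m_b^{\,n}$.*
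3. *For every measurable $S$, $\;p_y(S)^n\le Q_\eta(S)\le1-(1-p_y(S))^n$.*
4. *If the condition is hard, then $Q_\eta=p_y$.*

By Part 2, the confidence converges in probability to its essential supremum as $\eta\to\infty$. This covers Gaussian mixtures with arbitrary means and unequal covariances. By Part 3, no set receives more than $n$ times its conditional probability, which rules out a concentration on samples much rarer than $1/n$.

### 4.4 No Forward Process Has a Better Worst Case

**Theorem 4.4.** *Fix $\eta\ge0$ and $0<b<a\le1$.*

1. *For every continuous forward process and every condition with values in $\{a,b\}$, $\;Q_\eta(h\le b)=\Psi(m_b)$.*
2. *If $p$ has no atoms, then for $b/a<m<1$ and $0<s<1$,*
$$\min_{\rm process}\ \sup_{h\le a:\ m_b=m}Q_\eta(h\le b)=\Psi(m),\qquad \max_{\rm process}\ \inf_{(h,S):\ p_y(S)=s}Q_\eta(S)=s^{n}.$$
*Both extrema range over all continuous forward processes for $p$, and WF attains both.*

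Part 1 is also a speed limit. Suppose the confidence takes two positive values, and the better one has conditional probability $\varepsilon$. Every continuous forward process then agrees with WF on the probability of that value, which is at most $n\varepsilon$. So a strength of order $1/\varepsilon$ is necessary to find it. For the tilted law proportional to $p_yh^\eta$, a strength of order $\log(1/\varepsilon)$ would be enough.

## 5 Only WF Maintains the Multi-modal Property

Guidance is often switched on at an intermediate noise level. The sampler launched from the state at time $t$ has law $\mathbb Q(\cdot\mid\mathcal F_t)$. Without guidance, its output would have law $\nu_t$.

**Theorem 5.1.** *Fix $\eta>0$ and a continuous forward process for any $p$. The following are equivalent.*

**(a)** *For every condition $h$ and every $t$, $\;\mathbb E_{\mathbb Q}[h(X)\mid\mathcal F_t]\ge\nu_t(h)$ holds $\mathbb Q$-almost surely.*

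**(b)** *For every hard condition, every $t$ and every bounded measurable $f$, $\;\mathbb E_{\mathbb Q}[f(X)\mid\mathcal F_t]=\nu_t(f)$ holds $\mathbb Q$-almost surely.*

**(c)** *The process is WF up to a change of clock: (3) holds with $dt$ replaced by a random measure $dC_t$ that does not depend on $f$ and $g$.*

Confidence and diversity thus place the same requirement on the forward process. That requirement has a cost in dimension.

**Corollary 5.2.** *Suppose all martingales $\pi_t(f)$ are stochastic integrals with respect to one $d$-dimensional Brownian motion. If the support of $p$ has at least $d+2$ points, then (a) and (b) fail for every $\eta>0$.*

The threshold is sharp, because the noise in (4) has rank at most $K-1$. The corollary applies to VE on every Gaussian mixture, although the offending condition need not be a component label.

## 6 VE Models: Failure in Data Space, Success in Latent Space

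Corollary 5.2 allows the failure to occur at an intermediate noise level. It can also occur from pure noise. Like EG, we use three collinear modes, here with zero variance and unequal weights.

**Proposition 6.1.** *Let $p=0.01\,\delta_{-1}+0.81\,\delta_0+0.18\,\delta_1$. For every $\eta\ge0$, the probability of generating $-1$ is as follows.*

| $(h(-1),h(0),h(1))$ | No guidance | VE or VP | WF |
|---|---|---|---|
| $(1,0,1/2)$ | $1/10$ | at most $(2/3)^n$ | at least $1-0.95^n$ |
| $(1,0,1)$ | $1/19$ | at most $(10/19)^n$ | exactly $1/19$ |

In the first row, the unguided expected confidence is $0.55$. As $\eta\to\infty$, it tends to $0.5$ under VE and to $1$ under WF. In the second row, VE removes a mode whose confidence is perfect.

The behavior of VE changes if we change the space on which it acts.

**Theorem 6.2.** *For every $p$ there are centered Gaussian laws $\Gamma_k$ on $\mathbb R^{d_k}$ and measurable decoders $G_k:\mathbb R^{d_k}\to\mathcal X$ that push $\Gamma_k$ to $p$, with the following property. Fix any condition $h$, any $\eta\ge0$ and any measurable $S$. Run the ordinary guided VE sampler for the data law $\Gamma_k$ and the condition $h\circ G_k$, and decode its output. As $k\to\infty$, the probability that the result lies in $S$ converges to the WF value $Q_\eta(S)$.*

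The corresponding encoder draws a latent point from $\Gamma_k$ conditioned on $G_k=x$. It is lossless and depends on neither $h$ nor $\eta$.

## 7 Conclusion

For the exact guided reverse SDE, the choice among continuous forward processes has a definite answer. WF gives the best worst-case confidence and diversity bounds on atomless data. It is the only process, up to its clock, for which guidance never lowers the expected confidence from any noise level. When $2\eta$ is an integer, it turns guidance into selection among $2\eta+1$ conditional samples.

**Future work and limitation.** Our optimality is in the worst case over conditions. A process aligned with one particular condition can raise its confidence faster. We do not treat deterministic samplers, discretization or score errors. WF is measure-valued for continuous data, and Theorem 6.2 bounds neither the latent dimension nor the regularity of the decoder. It remains open how closely a learnable latent space can approximate (3).

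# Appendix

## A The Guided Sampler and Its Drift

**Existence of WF.** Definitions 3.1 and 4.1 use only the measurable structure. By a Borel embedding we may therefore take $\mathcal X=[0,1]$. We use the following classical fact (Fleming and Viot, 1979; Ethier and Kurtz, 1993). There is a probability-measure-valued Markov process $\pi_t$ with weakly continuous paths and $\pi_0=p$, such that for continuous $f,g$ the process $\pi_t(f)$ is a martingale and (3) holds. Give it its augmented natural filtration.

By (3), $\operatorname{Var}_{\pi_t}(f)$ is a nonnegative supermartingale with mean $e^{-t}\operatorname{Var}_p(f)$. Taking $f(x)=x$ shows that $\pi_t$ converges almost surely to a point mass $\delta_X$. Thus $X\sim p$, and $\pi_t$ is the conditional law of $X$ given $\mathcal F_t$. Continuity of $\pi_t(f)$ and identity (3) extend to bounded measurable functions by bounded approximation in $L^2(p)$ and Doob's inequality.

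**The guided measure.** Consider any continuous forward process. Let $D_t$ be (2) with $\infty$ replaced by $t$, and set $D_t=0$ once $c$ has hit zero. Then
$$0\le D_t\le(c_t/w)^\gamma\le w^{-\gamma}.$$
Until $c$ first reaches $\delta\in(0,w)$, Itô's formula gives $dD=\gamma D\,dc/c$. Letting $\delta\to0$, bounded convergence shows that $D$ is a martingale. So $\mathbb Q$ is a probability measure.

Since $D_t>0$ exactly when $c_t>0$, the measures $\mathbb P$ and $\mathbb Q$ are equivalent on the $\mathcal F_t$-events contained in $\{c_t>0\}$. Under $\mathbb Q$, almost surely $h(X)>0$, $\inf_tc_t>0$ and $\nu_t(f)\to f(X)$.

Below, *drift* means the finite-variation part under $\mathbb Q$. By Girsanov's theorem, a continuous $\mathbb P$-martingale $N$ has drift $\gamma\,d\langle N,c\rangle/c$. We use without comment that bounded local submartingales and supermartingales are true ones.

**Lemma A.1.** *For every continuous forward process, $c_t^{-n}$ is a $\mathbb Q$-local martingale. For bounded measurable $f$, the process $v_t=\nu_t(f)$ has drift $\eta\,d\langle v,c\rangle/c$.*

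**Proof.** The drift of $c^{-n}$ is
$$\Big(-n\gamma+\frac{n(n+1)}2\Big)c^{-n-2}\,d\langle c\rangle,$$
which vanishes because $n+1=2\gamma$. Next, the product rule for $\pi(hf)=vc$ gives
$$dv=\frac{d\pi(hf)-v\,dc}{c}-\frac{d\langle v,c\rangle}{c}. \tag{5}$$
The first term has drift $\gamma\,d\langle v,c\rangle/c$, and $\gamma-1=\eta$. ∎

**Lemma A.2.** *For the WF process and bounded measurable $f$, the process $v_t=\nu_t(f)$ has drift*
$$\frac{\eta}{c_t}\operatorname{Cov}_{\nu_t}(f,h)\,dt. \tag{6}$$
*As long as $v_t>0$, the process $v_t^n$ has drift*
$$\frac{n\eta}{c_t}\,v_t^{\,n-2}\operatorname{Cov}_{\nu_t}(f,hf)\,dt. \tag{7}$$

**Proof.** We have $\pi_t(h(f-v_t))=0$. Hence (3) and (5) give
$$d\langle v\rangle=\frac{\nu\big(h(f-v)^2\big)}{c}\,dt,\qquad \frac{d\langle v,c\rangle}{c}=\frac{\nu\big(h(f-v)\big)}{c}\,dt .$$
The second identity and Lemma A.1 give (6). Since $n(n-1)/2=n\eta$, the drift of $v^n$ is
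$$\frac{n\eta\,v^{n-2}}{c}\Big[v\,\nu\big(h(f-v)\big)+\nu\big(h(f-v)^2\big)\Big]dt=\frac{n\eta\,v^{n-2}}{c}\,\nu\big(hf(f-v)\big)\,dt .$$
This is (7). ∎

## B The Exact Guided Law

**Proof of Theorem 4.2.** The case $n=1$ is $Q_0=p_y$. Let $n\ge2$, and fix a measurable set $S$.

*Step 1: finitely many confidence values.* Partition $\{h>0\}$ into finitely many cells on which $h$ and $\mathbf 1_S$ are constant. Let $E$ be the set of cells, and view $\nu_t$ as a probability vector on $E$. For $\psi:E^n\to\mathbb R$, define
$$\mathcal M\psi(x)=\sum_{k\ne l}h(x_k)\big[\psi(x^{k\to l})-\psi(x)\big],$$
where $x^{k\to l}$ is $x$ with entry $l$ replaced by entry $k$.

Take $\psi=f^{\otimes n}$ with $f>0$, and put $v=\nu_t(f)$. Then $\nu_t^{\otimes n}(\psi)=v^n$ and
$$\nu_t^{\otimes n}(\mathcal M\psi)=n(n-1)\big[\nu_t(hf^2)v^{n-2}-\nu_t(hf)v^{n-1}\big]=2n\eta\,v^{n-2}\operatorname{Cov}_{\nu_t}(f,hf).$$
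Comparing with (7), we find that
$$\nu_t^{\otimes n}(\psi)\quad\text{has drift}\quad\frac1{2c_t}\,\nu_t^{\otimes n}(\mathcal M\psi)\,dt. \tag{8}$$

The tensors $f^{\otimes n}$ with $f>0$ span the symmetric functions on $E^n$. Indeed, a symmetric tensor orthogonal to all of them defines a polynomial that vanishes on an open set, so the tensor is zero. By linearity, (8) holds for every symmetric $\psi$.

Now let $\psi(x)$ be the probability that the tournament started from the cells $x$ ends in $S$. This function is symmetric, and conditioning on the first step gives $\mathcal M\psi=0$. So $\nu_t^{\otimes n}(\psi)$ is a bounded $\mathbb Q$-martingale. Its limit is $\psi(X,\dots,X)=\mathbf 1_S(X)$. Therefore
$$Q_\eta(S)=p_y^{\otimes n}(\psi). \tag{9}$$

*Step 2: general conditions.* Apply (9) to $h_j=\lceil jh\rceil/j$. These functions converge uniformly to $h$ and have the same zero set. The left side converges by Lemma F.1.

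For fixed initial draws, the probability that draw $k$ wins is an absorption probability of a finite Markov chain. The chain is absorbed almost surely for every vector of positive confidences, so this probability is continuous in that vector. Dominated convergence handles the right side.

Finally, the $n$ draws are exchangeable. Summing over the winner gives $Q_\eta(S)=n\int_S\varphi(h(x))\,p_y(dx)$. ∎

## C Confidence and Diversity Guarantees

**Proof of Theorem 4.3.** Two nondecreasing functions of one random variable have nonnegative covariance. If one of them is nonincreasing instead, the covariance is nonpositive.

*Part 1.* For $f=\mathbf 1\{h>b\}$, the drift (6) is nonnegative. So $\nu_t(f)$ is a submartingale from $p_y(h>b)$ to $f(X)$.

*Part 2.* Take $f=\min\{1,b/h\}$, with $f=1$ where $h=0$. Then $b/a\le f\le1$. The function $f$ is nonincreasing in $h$, while $hf=\min\{h,b\}$ is nondecreasing. By (7), $\nu_t(f)^n$ is a supermartingale. Writing $q=Q_\eta(h\le b)$, we obtain
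$$q+(1-q)(b/a)^n\le\mathbb E_{\mathbb Q}[f(X)^n]\le m_b^{\,n}.$$
This gives $q\le\Psi(m_b)$. The inequality $\Psi(m_b)\le m_b^n$ follows from $m_b\le1$.

*Part 3.* Take $f=\mathbf 1_S$ and $v_t=\nu_t(S)$. We may assume $p_y(S)>0$. We have
$$\operatorname{Cov}_{\nu_t}(f,hf)=\nu_t(hf)(1-v_t)\ge0 .$$
Let $\tau$ be the first time that $v$ reaches $\delta\in(0,p_y(S))$. By (7), $v_{t\wedge\tau}^n$ is a submartingale. On $\{\tau=\infty\}$ its limit is $\mathbf 1_S(X)$. Hence $p_y(S)^n\le\delta^n+Q_\eta(S)$, and we let $\delta\to0$. The upper bound is the lower bound applied to $S^c$.

*Part 4.* For a hard condition, $h=1$ holds $\nu_t$-almost surely. So (6) vanishes for every $f$. ∎

**Proof of Theorem 4.4.** If $h$ takes values in $\{a,b\}$, then $b\le c_t\le a$ and $m_b=b/w$. By Lemma A.1, $(b/c_t)^n$ is a bounded $\mathbb Q$-martingale for every continuous forward process. With $q=Q_\eta(h\le b)$, this gives
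$$q+(1-q)(b/a)^n=m_b^{\,n},$$
which is Part 1.

Now let $p$ be atomless. Theorem 4.3 shows that WF guarantees both stated values. It remains to show that no process guarantees more.

For the confidence, choose a set $A$ such that $h=a\mathbf 1_A+b\mathbf 1_{A^c}$ has $w=b/m$. This is possible because $b<b/m<a$. By Part 1, $Q_\eta(h\le b)=\Psi(m)$ for every process.

For the diversity, fix $\rho\in(0,1)$. Choose $S$ such that $h=\rho\mathbf 1_S+\mathbf 1_{S^c}$ has $p_y(S)=s$. Part 1, applied with the two values $1$ and $\rho$, gives for every process
$$Q_\eta(S)=\frac{(s+(1-s)\rho)^n-\rho^n}{1-\rho^n}.$$
This tends to $s^n$ as $\rho\to0$. ∎

## D Uniqueness of the WF Process

**Proof of Theorem 5.1.**

*(c) implies (a).* The proof of (6) applies with $dC$ in place of $dt$. So $\nu_t(h)$ has the nonnegative drift $\eta\operatorname{Var}_{\nu_t}(h)\,dC_t/c_t$ and is a submartingale.

*(a) implies (b).* Fix a set $A$ with $p(A)>0$ and a function $0\le f\le1$. For $0<\varepsilon<1$, apply (a) to $h_\varepsilon=\mathbf 1_A(1-\varepsilon f)$. Both the guided law and the conditional posterior are carried by $A$. Hence, for every $F\in\mathcal F_t$,
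$$\mathbb E_{\mathbb Q^\varepsilon}[f(X)\mathbf 1_F]\le\mathbb E_{\mathbb Q^\varepsilon}[\nu_t^\varepsilon(f)\mathbf 1_F].$$
As $\varepsilon\to0$, Lemma F.1 shows that $\mathbb Q^\varepsilon$ converges in total variation to the guided measure $\mathbb Q$ of $\mathbf 1_A$. Also $\nu_t^\varepsilon(f)\to\nu_t(f)$ uniformly on $\{\pi_t(A)>0\}$. So the inequality holds for $\mathbb Q$ and $\nu_t$. Replacing $f$ by $1-f$ gives equality.

*(b) implies (c).* Take a partition $S_1,\dots,S_K$ into $K\ge2$ sets of positive probability, and write $\pi_i=\pi_t(S_i)$. Fix $i\ne k$ and use the hard condition $\mathbf 1_{S_k^c}$. Then $c=1-\pi_k$, and by (b) the process $v=\pi_i/(1-\pi_k)$ is a $\mathbb Q$-martingale. Since $\eta>0$, Lemma A.1 gives $d\langle v,c\rangle=0$, that is,
$$(1-\pi_k)\,d\langle\pi_i,\pi_k\rangle=-\pi_i\,d\langle\pi_k\rangle. \tag{10}$$
By the equivalence noted in Appendix A, (10) holds $\mathbb P$-almost surely until $\pi_k$ reaches $1$. Afterwards both sides vanish.

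Multiply (10) by $1-\pi_i$. The left side becomes symmetric in $i$ and $k$, so
$$\pi_i(1-\pi_i)\,d\langle\pi_k\rangle=\pi_k(1-\pi_k)\,d\langle\pi_i\rangle. \tag{11}$$
Define
$$dC'=\frac{\sum_id\langle\pi_i\rangle}{\sum_i\pi_i(1-\pi_i)}$$
until some coordinate reaches $1$, and $dC'=0$ afterwards. Summing (11) over $i$ gives $d\langle\pi_k\rangle=\pi_k(1-\pi_k)\,dC'$. Then (10) gives $d\langle\pi_i,\pi_k\rangle=-\pi_i\pi_k\,dC'$. This is (c) for functions that are constant on the cells.

It remains to find one clock for all partitions. The previous paragraph implies, for simple $f$ and $g$,
$$\operatorname{Var}_{\pi_t}(g)\,d\langle\pi(f)\rangle_t=\operatorname{Var}_{\pi_t}(f)\,d\langle\pi(g)\rangle_t. \tag{12}$$
Uniform approximation and the Kunita–Watanabe inequality extend (12) to bounded measurable functions.

Fix an injective measurable $g:\mathcal X\to[0,1]$, and let $\tau$ be the first zero of $\operatorname{Var}_{\pi_t}(g)$. At time $\tau$ the point $X$ is known, so every $\pi_t(f)$ is constant afterwards. Set $dC=d\langle\pi(g)\rangle/\operatorname{Var}_{\pi}(g)$ before $\tau$, and $dC=0$ afterwards. Then (12) and polarization give (c). ∎

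**Proof of Corollary 5.2.** Suppose (c) holds, and take a partition into $K=d+2$ sets of positive probability. Until some $\pi_i$ vanishes, the matrix $(\pi_i\delta_{ij}-\pi_i\pi_j)$ has rank $d+1$.

By assumption, $d\langle\pi_i,\pi_j\rangle=(HH^\top)_{ij}\,dt$ for a matrix process $H$ with $d$ columns. Taking traces shows that $dC$ is absolutely continuous on this time interval. Comparing ranks shows that its density is zero. So the vector $(\pi_i)$ never moves, which contradicts its convergence to $(\mathbf 1_{S_i}(X))$. ∎

## E Results for VE Models

**Proof of Proposition 6.1.** In the coordinates (1), the posterior on $(-1,0,1)$ is proportional to
$$(e^{-u_t},\ 81e^{t/2},\ 18e^{u_t}).$$
On $\{X=-1\}$ we have $u_t\to-\infty$, so $u$ visits $-\log3$. At that time the weights are $(3,81e^{t/2},6)$.

In the first row, this gives $c_t\le1/15$, while $w=1/10$. In the second row, it gives $c_t\le1/10$, while $w=19/100$. By Lemma A.1, $(w/c_t)^n$ is a nonnegative $\mathbb Q$-local martingale starting at $1$. The maximal inequality yields
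$$\mathbb Q\big(c_t\le rw\text{ for some }t\big)\le r^n .$$
Taking $r=2/3$ and $r=10/19$ proves the VE bounds. The WF entries follow from Parts 2 and 4 of Theorem 4.3, since $m_{1/2}=0.95$ in the first row. ∎

**Proof of Theorem 6.2.** We use the truncated energy $A^\delta$ defined in Appendix F.

*Step 1: finitely many cells.* Let $\mathcal A_k$ be successively finer finite partitions that generate the Borel sets. Put $h_k=\mathbb E_p[h\mid\mathcal A_k]$ and $f_k=\mathbb E_p[\mathbf 1_S\mid\mathcal A_k]$. These converge to $h$ and $\mathbf 1_S$ in $L^2(p)$. For the WF process, Lemma F.1 and the bound $D\le w^{-\gamma}$ give
$$\Lambda_k:=\mathbb E\big[D(\pi(h_k))\,f_k(X)\big]\longrightarrow Q_\eta(S).$$

The number $\Lambda_k$ depends only on the law of the process of the $K$ cell masses. This process solves the martingale problem of (4), whose solution is unique (Ethier, 1976). We may therefore compute $\Lambda_k$ from a strong solution of (4), driven by a $K$-dimensional Brownian motion $B$.

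Such a solution exists because the coefficients are smooth in the relative interior of each face of the simplex. Solve until a coordinate vanishes, freeze it at zero, and continue on the smaller face. Let $I$ be the cell to which the solution converges.

*Step 2: finitely many Gaussian variables.* The increments of $B$ on longer and finer dyadic grids generate its whole path. So there is a function $I'$ of finitely many consecutive increments, starting at time zero, with $\mathbb P(I'\ne I)\le1/k$.

Use one further increment as independent randomness. By maximal coupling, we can construct from it and $I'$ a point $X_k\sim p$ that lies in the cell $I'$ with probability at least $1-1/k$. Thus $X_k$ is a function of independent standard Gaussian vectors $\xi^1,\dots,\xi^J\in\mathbb R^K$, the normalized increments. This construction involves none of $h$, $\eta$ and $S$.

Let $c^k$ be the martingale of $h(X_k)$ in the filtration of $B$. We have
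$$\|h(X_k)-h_k(I)\|_2\le\|h-h_k\|_{L^2(p)}+\sqrt{2/k},$$
and the same bound for $\mathbf 1_S$ and $f_k$. The constants of Lemma F.1 do not depend on the filtration. Comparing with $\Lambda_k$ therefore gives
$$\mathbb E\big[D(c^k)\,\mathbf 1_S(X_k)\big]\longrightarrow Q_\eta(S). \tag{13}$$

*Step 3: an isotropic VE model.* Fix $k$ and put $Y=h(X_k)$. Rescale the $J$ pieces of $B$ to independent Brownian motions $W^j$ on $[0,1]$ with $W_1^j=\xi^j$. For $\tau\in[0,1]^J$, let $\mathcal G_\tau$ be generated by each $W^j$ up to time $\tau_j$. Define
$$H_\tau=\mathbb E[Y\mid\mathcal G_\tau],\qquad V^j_\tau=\mathbb E\Big[Y\,\frac{\xi^j-W^j_{\tau_j}}{1-\tau_j}\,\Big|\,\mathcal G_\tau\Big]\quad(\tau_j<1).$$
Here $H_\tau$ is a Gaussian convolution evaluated at $(W^j_{\tau_j})_j$, and $V^j_\tau$ is its gradient in block $j$.

For $\lambda>1$, take the latent vector $(\lambda^{-j}\xi^j)_{j\le J}$ and apply the VE process (1) to it. The posterior of $\xi^j$ is Gaussian with covariance $(1-\tau_j(t))I_K$, where
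$$\tau_j(t)=\frac{t}{t+\lambda^{2j}}.$$
The posterior means generate the VE filtration. They are independent Gaussian martingales with covariances $\tau_j(t)I_K$ and limits $\xi^j$. So we may realize them as $W^j_{\tau_j(t)}$, and the VE classifier process is then $c^{k,\lambda}_t=H_{\tau(t)}$.

Let $\theta(\lambda,j,s)$ be the point of the curve $\tau(\cdot)$ whose $j$th coordinate is $s$. Itô's formula gives
$$A^\delta(c^{k,\lambda})=\sum_{j=1}^J\int_0^1\frac{|V^j_{\theta(\lambda,j,s)}|^2}{(H_{\theta(\lambda,j,s)}\vee\delta)^2}\,ds. \tag{14}$$
The same formula gives $A^\delta(c^k)$ if we use $\theta(\infty,j,s)=(1,\dots,1,s,0,\dots,0)$. For $0<s<1$, we have $\theta(\lambda,j,s)\to\theta(\infty,j,s)$ as $\lambda\to\infty$.

Conditional expectation on $\mathcal G_\tau$ is a tensor product of projections, each strongly continuous in its parameter. Hence, for fixed $j$ and $s$, both $H$ and $V^j$ converge in $L^2$. So the integrand of (14) converges in $L^1$.

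By Jensen's inequality, the mean of that integrand is at most $\delta^{-2}\mathbb E|V^j_{(1,\dots,1,s,1,\dots,1)}|^2$. By Itô's isometry, conditionally on the other blocks, this bound has integral at most $\delta^{-2}$ over $s$. Dominated convergence now gives
$$\mathbb E\big|A^\delta(c^{k,\lambda})-A^\delta(c^k)\big|\longrightarrow0\qquad(\lambda\to\infty). \tag{15}$$

*Step 4: one sequence for all conditions.* Fix a sequence that is dense in $L^2(p)$ among $[0,1]$-valued functions. Choose $\lambda_k$ so that the quantity in (15) is at most $1/k$ for the first $k$ functions of this sequence and for $\delta=1,\frac12,\dots,\frac1k$.

By (17), applied within each of the two filtrations, this quantity at $\lambda=\lambda_k$ tends to zero for every $h$ and every $\delta$ of the form $1/i$. The two martingales have the same initial and terminal values. So (16) gives
$$\mathbb E\big|D(c^{k,\lambda_k})-D(c^k)\big|\to0 .$$
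Together with (13), this proves the theorem. The law $\Gamma_k$ is that of $(\lambda_k^{-j}\xi^j)_j$, and $G_k$ maps this vector to $X_k$. ∎

## F Useful Lemma

For a continuous $[0,1]$-valued martingale $c$ and $0<\delta\le1$, define
$$A^\delta(c)=\int_0^\infty\frac{d\langle c\rangle_t}{(c_t\vee\delta)^2}.$$

**Lemma F.1 (Stability).** *Let $c,c'$ be continuous $[0,1]$-valued martingales on one probability space, possibly for different filtrations. If their initial values are constants that are at least $w_0>\delta$, then*
$$\mathbb E|D(c)-D(c')|\le2w_0^{-\gamma}\delta+L\Big(\mathbb E|c_\infty-c'_\infty|+\mathbb E|A^\delta(c)-A^\delta(c')|\Big), \tag{16}$$
*where $L$ depends only on $w_0$ and $\eta$. If the filtrations agree, then for any initial values*
$$\mathbb E|A^\delta(c)-A^\delta(c')|\le C\delta^{-3}\|c_\infty-c'_\infty\|_2, \tag{17}$$
*where $C$ is absolute. In particular, for a fixed forward process, $L^2(p)$ convergence of conditions to a condition implies total variation convergence of the guided measures.*

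**Proof.** Let $D^\delta(c)$ be (2) with the integral replaced by $A^\delta(c)$. It equals $D(c)$ unless $c$ falls below $\delta$, and both lie in $[0,w_0^{-\gamma}c_\infty]$. Optional stopping gives $\mathbb E[c_\infty\mathbf 1\{\inf_t c_t<\delta\}]\le\delta$. Hence
$$\mathbb E|D(c)-D^\delta(c)|\le w_0^{-\gamma}\delta .$$
The map $(x,w,A)\mapsto(x/w)^\gamma e^{-\eta\gamma A/2}$ is Lipschitz on $[0,1]\times[w_0,1]\times[0,\infty)$. Also $|c_0-c_0'|\le\mathbb E|c_\infty-c'_\infty|$. This proves (16).

If the filtrations agree, the Kunita–Watanabe inequality gives
$$|A^\delta(c)-A^\delta(c')|\le\delta^{-2}\langle c-c'\rangle_\infty^{1/2}\langle c+c'\rangle_\infty^{1/2}+2\delta^{-3}\sup_t|c_t-c'_t|\,\langle c\rangle_\infty .$$
Take expectations and apply Cauchy–Schwarz. Itô's isometry bounds the first term. Doob's inequality bounds the second, because $\mathbb E\langle c\rangle_\infty^2$ is at most an absolute constant by the Burkholder–Davis–Gundy inequality. This proves (17).

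The last assertion follows from (16) and (17) by first passing to the limit in the conditions and then letting $\delta\to0$. ∎
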